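# Direct Comparison of Newton-Type Schemes in Banach Spaces: The Convergence Radius Is Computable, but Ties Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study schemes without memory that are built, with constant coefficients, from operator values, first derivatives, divided differences and linear solves, and that solve linear equations in one step. Their true convergence radius and error bounds are worst cases over all real Banach spaces and all equations whose first derivative satisfies given Lipschitz- or Hölder-type conditions in a ball around the solution. We prove a Schwarz-type lemma: a scheme that is always well defined on a ball of initial points converges in its interior, with an explicit error bound. We construct one sequence of polynomial systems that is asymptotically the worst case for all these schemes at once. For rational coefficients and semialgebraic conditions, we obtain an algorithm, though not an efficient one, that computes the true radius and error bounds to any accuracy. Hence a strictly better scheme can always be identified in advance. In contrast, under a Lipschitz condition it is undecidable whether two third order schemes have the same radius.

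**Keywords:** Banach space; ball convergence; Newton-type scheme; worst-case error; computability

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, let $D\subset B_1$ be open, and let $G:D\to B_2$ be continuously differentiable. Many iterative schemes are available for approximating a solution $p$ of
$$G(x)=0. \tag{1}$$
With $\Gamma_n=G'(x_n)^{-1}$, the following have order three when $G$ is smooth [1,2].

Chebyshev-type scheme ($\alpha\ne0$):
$$y_n=x_n+\alpha\Gamma_nG(x_n),\qquad x_{n+1}=x_n-\tfrac1{2\alpha}\Gamma_n\big((2\alpha-1)G'(x_n)+G'(y_n)\big)\Gamma_nG(x_n). \tag{2}$$

Simplified Chebyshev-type scheme:
$$y_n=x_n-\Gamma_nG(x_n),\qquad x_{n+1}=y_n+\tfrac12\Gamma_n\big(G'(y_n)-G'(x_n)\big)\Gamma_nG(x_n). \tag{3}$$

Two-step Newton scheme:
$$y_n=x_n-\Gamma_nG(x_n),\qquad x_{n+1}=y_n-\Gamma_nG(y_n). \tag{4}$$

Regmi, Argyros and George [1] asked how to tell beforehand, from common conditions on $G'$, which of two schemes has the larger ball of convergence and the smaller errors. They compared (3) and (4) through majorant functions and proposed the same procedure for other schemes. However, a majorant gives only a lower estimate of the radius, and ordering two lower estimates does not order the true radii.

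For Newton's method the true radius is known. It is $2/(3L)$ under a Lipschitz condition [3,4], with sharp extensions in [5,6]. For multistep schemes one usually finds sufficient radii, derived scheme by scheme [1,7]. The closest general technique is performance estimation, which computes exact worst cases of first order optimization methods [8,9]. Rubbens et al. [10] extended it to Newton-type methods for functions of one variable and a fixed number of steps. They point out that the interpolation conditions needed in several variables are unknown. A convergence radius presents a further difficulty, since it involves infinitely many steps.

We settle the comparison problem for a class of schemes of arbitrary length that contains (2)–(4). The worst case is always taken over all real Banach spaces, under the conditions (A) of Section 2.

* The radius of convergence equals the radius on which the scheme is always well defined. Inside it, universal bounds hold for the errors and the inverses (Theorems 1 and 2).
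* One sequence of finite-dimensional examples gives, in the limit, the true error bounds of every scheme. For effectively given data, the true radius and error bounds are computable (Theorem 3, the main result).
* Equality of two radii is undecidable, already for third order schemes under a Lipschitz condition (Theorem 4).

Several ideas come from elsewhere. The test spaces are modeled on Lipschitz-free spaces and their approximation by smoothing [11]. The rank-one feedback in Theorem 2 is a standard device for stability radii [12]. The joint spectral radius is an earlier example of an approximable quantity with an undecidable threshold [13]. Detecting a negative coefficient through an $\ell_1$ norm, as we do in Theorem 4, is the idea behind Kiefer's theorem on hidden Markov models [14]. For undecidability of stability of polynomial vector fields, see [15].

We write $U(x,r)$ for the open ball with center $x$ and radius $r$, and $[y,z;G]=\int_0^1G'(y+t(z-y))\,dt$, so that $[y,y;G]=G'(y)$. Section 2 contains the theory, Section 3 the examples and Section 4 the conclusions.

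## 2. Ball Convergence

Fix $\kappa\in(0,\infty)$, $\nu\in(0,1]$ and functions $\omega_0,\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$\theta\varphi(t)\le\varphi(\theta t)\le\theta^\nu\varphi(t)\qquad(\varphi\in\{\omega_0,\omega\},\ 0\le\theta\le1,\ t\ge0). \tag{5}$$
Such functions are continuous and increasing, and $\varphi(t)/t$ is nonincreasing. Examples are $L_0t$ and $Lt$, Hölder moduli, and their sums; compare [16]. Put $\beta_n=(1+\nu)^n$. The conditions (A) are:

**(A1)** $G$ is differentiable on $U(p,\kappa)$, $G(p)=0$, and $G'(p)$ is invertible.

**(A2)** $\|G'(p)^{-1}(G'(x)-G'(p))\|\le\omega_0(\|x-p\|)$ on $U(p,\kappa)$.

**(A3)** $\|G'(p)^{-1}(G'(x)-G'(y))\|\le\omega(\|x-y\|)$ on $U(p,\kappa)$.

These are the derivative conditions of [1], imposed on a ball, with the choice $\omega_1=1+\omega_0$ indicated there.

**Schemes.** A step starts from $x$ and $v_0=0$. It forms $v_1,\dots,v_s$ by a fixed list of instructions of the types
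$$v_i=\sum_{j<i}a_jv_j,\qquad v_i=M^{-1}G(x+v_j),\qquad v_i=M^{-1}M'v_j\qquad(j<i),$$
and returns $x^+=x+v_s$. Each $M$ and $M'$ has the form $\sum_lc_l[y_l,z_l;G]$, where $\sum_lc_l=1$ and $y_l,z_l$ are among the points $x+v_j$, $j<i$. All coefficients are real constants. We call the list a *scheme* if $x^+=p$ whenever $G$ is affine. Newton's method, (2) with real $\alpha$, (3), (4), Jarratt's method and compositions of these are schemes.

The *nodes* of a step are $x$, the points where $G$ is evaluated, and the points $y_l,z_l$. A computation is *well defined* if its nodes lie in $U(p,\kappa)$ and its inverses exist. A number $r\in(0,\kappa)$ is *safe* if all steps are well defined for all $B_1,B_2,G$ satisfying (A) and all $x_0$ with $\|x_0-p\|\le r$.

The *true radius* $R=R(S)$ of a scheme $S$ is the supremum of the safe $r$ for which all these sequences converge to $p$. The *true error bound* is
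$$e_n(r)=\sup\|x_n-p\|,$$
taken over the same equations and initial points.

**Normalization.** Schemes are unaffected by translations and by multiplying $G$ by an invertible operator. Hence we may assume that $B_1=B_2=X$, $p=0$ and $G(x)=x-N(x)$.

Call a map $f$ from the ball $U(0,\kappa)$ of one Banach space into another *$c$-admissible* if
$$f(0)=0,\qquad\|f'(x)\|\le c\,\omega_0(\|x\|),\qquad\|f'(x)-f'(y)\|\le c\,\omega(\|x-y\|),$$
and *admissible* if $c=1$. The conditions (A) say that $N$ is admissible. Every $M$ equals $I-K$ with $K=\sum_lc_l[y_l,z_l;N]$. A run is therefore a sequence of linear combinations and of the operations
$$y\mapsto N(y),\qquad u\mapsto Ku,\qquad u\mapsto(I-K)^{-1}u. \tag{6}$$

We use two elementary facts. First, suppose that a bounded linear map $T$ *intertwines* $N$ and $\tilde N$, that is, $\tilde N(Ty)=TN(y)$ wherever both sides are defined. Then $T$ carries the run for $N$ from $x_0$ to the run for $\tilde N$ from $Tx_0$, as long as both are well defined. This follows by induction from $\tilde KT=TK$.

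Second, every vector $q$ of a step from $x$ satisfies an identity
$$q=\mu_qx+\sum_ia_iN(y_i)+\sum_ib_iK_iu_i. \tag{7}$$
Here $y_i$, $u_i$ and the nodes of $K_i$ are vectors of the same step, and the form and coefficients of (7) depend only on the scheme. This also follows by induction, on writing $q=(I-K)^{-1}u$ as $q=u+Kq$. Taking $N=0$ shows that $\mu_q=0$ for $q=x^+$.

For small $\|x\|$, the Banach lemma shows that the step is well defined and that its vectors are $O(\|x\|)$, uniformly in $N$. Then (7) gives $\|x^+\|=O(\|x\|^{1+\nu})$. Thus $R>0$.

The first result resembles the Schwarz lemma, although nothing here is holomorphic.

**Theorem 1.** *Assume (5) and (A). If $\rho$ is safe for a scheme and $0<r<\rho$, then*
$$e_n(r)\le(r/\rho)^{\beta_n}e_n(\rho)\le\kappa\,(r/\rho)^{\beta_n}. \tag{8}$$
*Consequently $R$ is the supremum of the safe numbers, and*
$$\|x_n-p\|\le\kappa\left(\frac{\|x_0-p\|}{R}\right)^{\beta_n}\qquad\text{whenever }\|x_0-p\|<R. \tag{9}$$

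**Proof.** Let $N$ be admissible on $X$ and let $\|x_0\|\le r$. Put $w_j=(\rho/r)^{\beta_j}$, so that $w_{j+1}=w_j^{1+\nu}$. Give $X^{n+1}$ the norm $\|\xi\|=\max_{0\le j\le n}w_j\|\xi^j\|$, and define
$$\tilde N(\xi)=\big(N(\xi^0),N(\xi^0),N(\xi^1),\dots,N(\xi^{n-1})\big).$$
By (5), the weighted norm of component $j+1$ of $(\tilde N'(\xi)-\tilde N'(\zeta))h$ is at most
$$w_{j+1}\,\omega\big(\|\xi-\zeta\|/w_j\big)\,\|h\|/w_j\le\omega(\|\xi-\zeta\|)\,\|h\|.$$
The same bound holds for component $0$, because $w_0\le w_1$. The estimate with $\omega_0$ is identical. So $\tilde N$ is admissible. The point $\xi_0=(x_0,0,\dots,0)$ has norm at most $\rho$, and hence its run $(\xi_k)$ is well defined.

We claim that $\xi_k^j=x_k$ for $j\le k\le n$. This holds for $k=0$. Assume it for some $k<n$, and let $q,\tilde q$ denote corresponding vectors of the steps from $x_k$ and $\xi_k$. Projection onto component $0$ intertwines $\tilde N$ and $N$, so $\tilde q^{\,0}=q$ for all $q$. If $j\le k$ and $\tilde q^{\,j}=q$ for all $q$, then component $j+1$ of (7) reads
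$$\tilde q^{\,j+1}=q+\mu_q(\xi_k^{j+1}-x_k).$$
For $j<k$ the last term vanishes, so $\tilde q^{\,j}=q$ for all $j\le k$. For $j=k$ it vanishes when $q=x_{k+1}$, since then $\mu_q=0$. This proves the claim.

Hence $w_n\|x_n\|\le\|\xi_n\|\le e_n(\rho)\le\kappa$, which is (8). It follows that $R\ge\rho$ for every safe $\rho$. Letting $\rho\uparrow R$ gives (9). $\square$

**Remark 1.**

1. Bound (9) depends on the scheme only through $R$. It remains valid with any proved positive lower estimate in place of $R$.
2. For $n\ge1$, let $R_n$ be the supremum of the $r$ for which $n$ steps are always well defined and $e_n(r)\le r$. Such an $r$ is safe, since the $n$ steps can be repeated. Conversely, (9) shows that $r$ has this property if $r^{\beta_n-1}<R^{\beta_n}/\kappa$. Therefore
$$R_n\le R\le R_n\,(\kappa/R_n)^{1/\beta_n}.$$
Thus finitely many steps determine $R$ up to a geometrically small error.

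We next control the inverses.

**Theorem 2.** *Under the hypotheses of Theorem 1, put $\lambda=\frac12(1+(\rho/r)^\nu)>1$. In every normalized run with $\|x_0\|\le r$, each node $y$ and each inverted operator $I-K$ satisfy*
$$\|y\|\le\kappa r/\rho,\qquad\|K^j\|\le\frac{\lambda^{1-j}}{\lambda-1}\quad(j\ge1). \tag{10}$$
*In particular, $\|(I-K)^{-1}\|\le1+\lambda/(\lambda-1)^2$.*

**Proof.** Multiply the norm of $X$ by $\rho/r$. Operator norms do not change, and $x_0$ has new norm at most $\rho$. By (5), the restriction of $N$ to the new ball of radius $\kappa$ is $(2\lambda-1)^{-1}$-admissible. Since $\rho$ is safe, all nodes lie in that ball. This is the first bound.

Keep the new norm, and suppose that the second bound fails for some $j$. Choose a unit vector $v$ with $\lambda^{j-1}\|K^jv\|>1/(\lambda-1)$. By the Hahn–Banach theorem there is a rank-one operator $\Pi$ with $\|\Pi\|\le\lambda-1$ and $\lambda^{j-1}\Pi K^jv=v$. On $X^{j+1}$, with the maximum norm, define
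$$\tilde N^0(\xi)=N(\xi^0),\qquad\tilde N^1(\xi)=(I-\Pi)N(\xi^0)+\Pi N(\xi^j),$$
$$\tilde N^{i+1}(\xi)=(1-\lambda)N(\xi^0)+\lambda N(\xi^i)\qquad(1\le i<j).$$
In each component the norms of the coefficients add up to at most $2\lambda-1$. Hence $\tilde N$ is admissible, and its run from $(x_0,\dots,x_0)$ is well defined.

The diagonal embedding intertwines $N$ and $\tilde N$, so this run is the diagonal copy of the original one. The operator $\tilde K$ corresponding to $K$ therefore fixes the nonzero vector
$$(0,\ v,\ \lambda Kv,\ \dots,\ \lambda^{j-1}K^{j-1}v).$$
Thus $I-\tilde K$ is not invertible, a contradiction. Summing the Neumann series gives the last assertion. $\square$

**Remark 2.** The construction preserves polynomial maps on finite-dimensional spaces. So Theorem 2 remains true when both its hypothesis and its conclusion are restricted to such maps.

We now pass to finite dimensions. Call the data *effective* if $\kappa$ and $\nu$ are rational and the graphs of $\omega_0$ and $\omega$ are given as semialgebraic sets over $\mathbb Q$. This includes Lipschitz and Hölder conditions with rational constants. By Tarski's theorem [17], quantifiers can be eliminated algorithmically from formulas over the ordered field of real numbers. In particular, a semialgebraic norm can be evaluated to any accuracy and compared with the Euclidean norm.

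**Lemma 1.** *Let $E$ be a finite-dimensional normed space and let $\varepsilon>0$. There is an integer $d=d(E,\varepsilon)\ge2$ with the following property. For every admissible map $f$ from $U(0,\kappa)\subset E$ into any Banach space, there is an admissible polynomial $g$ of degree at most $d$ with $\|f'-g'\|\le\varepsilon$ on $U(0,\kappa)$. For effective data and a norm that is semialgebraic over $\mathbb Q$, such a $d$ is computable.*

**Proof.** Let $0<\eta<\min\{1,\kappa\}$. We modify $f$ four times.

*Dilation.* The map $f_1(x)=f((1-\eta)x)$ satisfies the admissibility inequalities on $V=U(0,\kappa/(1-\eta))$. For $\varphi\in\{\omega_0,\omega\}$ we have $\|f_1'(x)\|\le\varphi(\|x\|)$ and $\|f_1(x)\|\le\|x\|\varphi(\|x\|)$.

*Cutoff.* Choose a smooth $\chi:E\to[0,1]$ that vanishes on some $U(0,a)$ with $0<a\le\eta$, equals $1$ for $\|x\|\ge\eta$, and satisfies
$$\|\chi'(x)\|\le\frac\eta{\|x\|},\qquad\|\chi''(x)\|\le\frac\eta{\|x\|^2},\qquad|\chi(x)-\chi(y)|\le\eta\Big(1+\Big|\log\frac{\|x\|}{\|y\|}\Big|\Big).$$
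One can take $\chi(x)=\chi_0(\gamma\log(|x|_2/a_1))$ with $\gamma,a_1>0$ small. Here $|\cdot|_2$ is a Euclidean norm and $\chi_0$ is a fixed smooth function rising from $0$ to $1$ on $[-1,0]$.

Put $f_2=\chi f_1$ and $h=f_1\otimes\chi'$. Then $\|f_2'(x)\|\le(1+\eta)\omega_0(\|x\|)$, and
$$\|h(z)\|\le\eta\,\omega(\|z\|),\qquad\|h'(z)\|\le2\eta\,\omega(\|z\|)/\|z\|.$$
For $0<\|x\|\le\|y\|$ and $t=\|x-y\|$, write
$$f_2'(x)-f_2'(y)=\chi(y)\big(f_1'(x)-f_1'(y)\big)+\big(\chi(x)-\chi(y)\big)f_1'(x)+\big(h(x)-h(y)\big).$$
If $t\le\|y\|/2$, every $z\in[x,y]$ has $\|z\|\ge\|y\|/2\ge t$. Each of the last two terms then has norm at most $2\eta\,\omega(t)$.

If $t>\|y\|/2$, then $\omega(\|y\|)\le2\omega(t)$. With $\tau=\|y\|/\|x\|$, the last two terms contribute at most
$$\eta\big((1+\log\tau)\tau^{-\nu}+2\big)\,\omega(\|y\|)\le(6\eta/\nu)\,\omega(t).$$
Thus $f_2$ is $(1+6\eta/\nu)$-admissible on $V$.

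*Smoothing.* Extend $f_2$ by zero and convolve it with a smooth probability density supported in $U(0,\eta a/2)$. The result $f_3$ vanishes on $U(0,a/2)$. On $U(0,\kappa)$, convolution preserves the estimate with $\omega$. For $\|x\|\ge a/2$ we have $\omega_0(\|x\|+\eta a/2)\le(1+\eta)\omega_0(\|x\|)$. So $f_3$ is $(1+\eta)(1+6\eta/\nu)$-admissible. Since $\|f_2\|\le\kappa\omega_0(\kappa)$, the $C^3$ norm of $f_3$ on $E$ has a bound independent of $f$ and of the target space.

*Approximation.* On a cube containing $U(0,\kappa)$, the tensor Bernstein polynomials of degree $k$ in each variable converge to $f_3$ in $C^2$. The error is at most $C\|f_3\|_{C^3}k^{-1/2}$, with an explicit $C$ depending only on $E$ and the cube. This classical scalar estimate follows by writing the derivatives as binomial averages of difference quotients. It extends to vector values by applying linear functionals.

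Let $b=\min\{\omega_0(2\kappa),\omega(2\kappa)\}/(2\kappa)$. By (5),
$$bt\le\min\{\omega_0(t),\omega(t)\}\qquad(0\le t\le2\kappa). \tag{11}$$
Choose $k$ so that the error in the second derivative is at most $\eta b$. Remove the constant and linear terms of the Bernstein polynomial, and call the result $f_4$. By (11), $f_4-f_3$ is $\eta$-admissible. Hence $g=f_4/c$ is admissible for $c=(1+\eta)(1+6\eta/\nu)+\eta$. Adding the errors gives
$$\|g'-f'\|\le\omega(\eta\kappa)+2\omega_0(\eta)+c\,\omega(\eta)+(2\eta+c-1)\,\omega_0(\kappa).$$
This is at most $\varepsilon$ for small $\eta$. All choices are independent of $f$, and they are computable in the effective case. $\square$

**The test systems.** Fix $m\ge1$. Let $E_0=\mathbb R^2$ with the $\ell_1$ norm and unit vectors $a,b$. Given $E_j$, let $\mathcal P_j$ be the space of real polynomials on $E_j$ of degree at most $d(E_j,1/m)$ without constant or linear terms.

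The admissible members of $\mathcal P_j$ form a compact, convex, symmetric set. By (11) it is a neighborhood of $0$. Take it as the unit ball of $\mathcal P_j$, and put
$$E_{j+1}=E_0\oplus_1\mathcal P_j^*,\qquad\delta_j:E_j\to E_{j+1},\qquad\delta_j(\xi)=(0,\text{ evaluation at }\xi).$$
In coordinates, $\delta_j$ lists the monomials of degrees $2,\dots,d(E_j,1/m)$. It is admissible by the definition of the dual norm. On $E_0\times\dots\times E_m$, with the maximum norm, define
$$N_m(\xi)=\big(0,\delta_0(\xi^0),\dots,\delta_{m-1}(\xi^{m-1})\big),\qquad G_m(\xi)=\xi-N_m(\xi). \tag{12}$$
Then $G_m$ is a triangular polynomial system with integer coefficients. It satisfies (A) and does not depend on any scheme. The vectors $\mathbf a=(a,\dots,a)$ and $\mathbf b=(b,\dots,b)$ have norm one.

A *program* is a finite list of linear combinations and operations (6), applied to two inputs $x$ and $v$. Call it *$(r,J)$-stable* if the following holds for all admissible $N$ and all $\|x\|\le r$, $\|v\|\le1$: the program is well defined, and $\|K^J\|\le1/2$ for each inverted operator $I-K$. For a vector $q$ of such a program, let $|q|$ be the supremum of $\|q\|$ over these $N,x,v$.

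**Lemma 2.** *Let $q$ be a vector of an $(r,J)$-stable program. Let $\hat q_m$ be its value for $N_m$ with inputs $r\mathbf a,\mathbf b$. Then $\|\hat q_m\|\le|q|$, and $\|\hat q_m\|\to|q|$ as $m\to\infty$. For effective data, rational coefficients and rational $r$, the number $|q|$ can be computed to any accuracy from the program, $r$ and $J$.*

**Proof.** The inequality holds because $N_m$ is admissible. For the converse, fix $N,x,v$ in a space $X$. We construct linear maps $\pi_j:E_j\to X$ such that
$$\|\pi_j\|\le1,\qquad\pi_j(ra)=x,\qquad\pi_jb=v,\qquad\|(\pi_{j+1}\circ\delta_j-N\circ\pi_j)'\|\le1/m\ \text{ on }U(0,\kappa). \tag{13}$$
The prescribed values define $\pi_0$. Given $\pi_j$, the map $N\circ\pi_j$ is admissible. Let $g(\xi)=\sum_\alpha g_\alpha\xi^\alpha$ be its approximation from Lemma 1. Define $\Lambda:\mathcal P_j^*\to X$ by $\Lambda\ell=\sum_\alpha\ell(\xi^\alpha)g_\alpha$.

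For $\psi\in X^*$ of norm one, $\psi\circ g$ is admissible, so $|\psi(\Lambda\ell)|=|\ell(\psi\circ g)|\le\|\ell\|$. Therefore $\pi_{j+1}(e,\ell)=\pi_0e+\Lambda\ell$ has norm at most one, and $\pi_{j+1}\circ\delta_j=g$. This proves (13).

We always have $\|N(y)\|\le\kappa\omega_0(\kappa)$ and $\|K\|\le\omega_0(\kappa)\sum_l|c_l|$. Stability therefore gives an explicit $C$ such that all vectors of the program have norm at most $C$, and
$$\|K^i\|\le C2^{-i/J}\qquad(i\ge0) \tag{14}$$
for each inverted $I-K$. The constant is independent of $N,x,v$.

Drop the index $m$ from $\hat q_m$ and put $\Delta_j(q)=\pi_j\hat q^{\,j}-q$. Call a quantity *negligible* if for every $\varepsilon>0$ there is $j_0$, independent of $m,N,x,v$, such that its norm is at most $\varepsilon$ at all indices $j\ge j_0$ where it is defined. Since $j\le m$, the quantity $1/m$ is negligible. We prove by induction along the program that every $\Delta_j(q)$ is negligible.

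For the inputs $\Delta_j=0$, and linear combinations preserve the property. By (13),
$$\|\Delta_{j+1}(N(y))\|\le\kappa/m+\omega_0(\kappa)\|\Delta_j(y)\|.$$
Likewise, for any vector $u$ of the program,
$$\|\Delta_{j+1}(Ku)-K\Delta_j(u)\|\le C\sum_l|c_l|\Big(\frac1m+\omega\big(\max\{\|\Delta_j(y_l)\|,\|\Delta_j(z_l)\|\}\big)\Big). \tag{15}$$
This handles the first two operations in (6).

If $q=(I-K)^{-1}u$, use $q=u+Kq$ and apply (15) to $q$. We get
$$\Delta_{j+1}(q)=K\Delta_j(q)+\epsilon_j,$$
where $\epsilon_j$ is negligible. For $i\le j$, (14) yields
$$\|\Delta_j(q)\|\le2C^2\,2^{-(j-i)/J}+\frac{C}{1-2^{-1/J}}\sup_{i\le k<j}\|\epsilon_k\|.$$
Choose first $i$ and then $j-i$ large. This shows that $\Delta_j(q)$ is negligible and completes the induction.

For $m\ge j_0$ we obtain $\|q\|\le\|\hat q_m\|+\varepsilon$, uniformly in $N,x,v$. Hence $|q|\le\|\hat q_m\|+\varepsilon$.

In the effective case, the displayed estimates compute $j_0$ from $\varepsilon$. Quantifier elimination gives semialgebraic descriptions of the norms of $E_1,\dots,E_m$ in turn, and Lemma 1 gives the degrees. The vector $\hat q_m$ is found by exact rational arithmetic, and its norm can be evaluated. $\square$

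We can now prove the main result.

**Theorem 3.** *Assume (5) and (A), and let $S$ be any scheme.*

1. *For $0<r<R$ and every $n$, we have $e_n(r)=\lim_{m\to\infty}\|x_n^{(m)}\|$. Here $x_n^{(m)}$ is the $n$-th iterate of $S$ on the system (12), started at $r\mathbf a$.*
2. *If $R<\rho<\kappa$, then $S$ fails to be well defined on some finite-dimensional polynomial system satisfying (A), from some $x_0$ with $\|x_0-p\|\le\rho$.*
3. *There is an algorithm that, given effective data, a scheme with rational coefficients and a rational $\varepsilon>0$, computes $R$ to within $\varepsilon$. Given also $n$ and a rational $r\in(0,R)$, it computes $e_n(r)$ to within $\varepsilon$.*

**Proof.** For $0<r<\rho<\kappa$, let $\lambda$ be as in Theorem 2, and choose $J$ with $\lambda^{1-J}/(\lambda-1)\le1/4$.

(1) Take $r<\rho<R$. By Theorem 2, the first $n$ steps form an $(r,J)$-stable program. Apply Lemma 2.

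(2) Suppose that there is no such failure, and let $r<\rho$. By Remark 2, the bounds (10) hold for the runs on all test systems from $r\mathbf a$. We show by induction that every initial part of the run is $(r,J)$-stable.

Assume this for the operations performed so far. Lemma 2 gives $|y|\le\kappa r/\rho<\kappa$ for each node of the next operation. So its evaluations are defined for all admissible $N$. If this operation inverts $I-K$, append to the preceding operations $J$ applications of $K$ to the input $v$. This program is stable, and Lemma 2 gives $|K^Jv|\le1/4$. Since $K$ does not depend on $v$, this means that $\|K^J\|\le1/4$ in every run. Thus $I-K$ is invertible and stability persists.

Hence every $r<\rho$ is safe. Theorem 1 gives $R\ge\rho$, a contradiction.

(3) For rational $0<r<\rho<\kappa$, we describe a terminating test that proves one of the statements $R\ge r$ and $R\le\rho$. Choose $J$ as above, and choose $k\ge1$ with $\kappa(r/\rho)^{\beta_k}\le r/2$. Go through the operations of the first $k$ steps in order, and make these checks:

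| When | Pass means | Fail means |
|---|---|---|
| Before using a node $y$ | $\lvert y\rvert<\kappa$ | $\lvert y\rvert>\kappa r/\rho$ |
| Before inverting $I-K$ | $\lvert K^Jv\rvert<1/2$ | $\lvert K^Jv\rvert>1/4$ |
| At the end | $\lvert x_k\rvert<r$ | $\lvert x_k\rvert>r/2$ |

If all earlier checks have passed, the quantity to be checked belongs to an $(r,J)$-stable program. Lemma 2 computes it to any accuracy. The two alternatives in each row overlap, so finite accuracy establishes at least one of them.

At the first failure, stop. If $R>\rho$, then $\rho$ is safe, and (8) and (10) exclude every failure. So a failure proves $R\le\rho$.

If all checks pass, then $k$ steps are always well defined on the closed ball of radius $r$ and map it into itself. Hence $r$ is safe, and $R\ge r$ by Theorem 1.

Start with the interval $[0,\kappa]$, and apply the test to the two points that divide the current interval into thirds. Each test removes one third. This computes $R$.

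Finally, let $r<R$. Run the test with $k\ge n$ and with rational $\rho$ decreasing to $r$, until all checks pass. This happens at the latest when $\rho<R$. The first $n$ steps are then known to be $(r,J)$-stable, and Lemma 2 computes $|x_n|=e_n(r)$. $\square$

Thus, for effective data, if two rational schemes have different radii, a finite computation tells which radius is larger. The same holds for their error bounds at a rational $r$ below both radii. The proof also gives the following.

**Corollary 1.** *Assume (5) and (A). Fix a list of instructions, and let its real coefficients vary so that it remains a scheme. Then $R$ is continuous in the coefficients. In particular, every nonempty compact family of this kind contains a scheme with the largest radius.*

**Proof.** Let $S_i\to S$, and fix $r,\rho,J,k$ as in the test. Consider an initial part of the first $k$ steps that is $(r,J)$-stable for $S$ and for the $S_i$. Its vectors and operators for $S_i$ converge to those for $S$, uniformly over all equations and inputs. This follows by induction from admissibility, (14) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.

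If $R(S)>\rho$, the checked quantities for $S$ are at most $\kappa r/\rho$, $1/4$ and $r/2$, respectively. Taking the checks in order, we see that the passing inequalities hold for $S_i$ when $i$ is large. So $R(S_i)\ge r$. If $R(S_i)>\rho$ for infinitely many $i$, the same argument with the roles exchanged gives $R(S)\ge r$. Since $r<\rho$ are arbitrary, continuity follows. $\square$

It remains to ask whether a tie can be recognized. **From now on, let $\omega_0(t)=\omega(t)=t$ and $\nu=1$, and fix $\kappa\ge1$.**

Let $r=\|x\|\le2/3$ and $\Gamma=G'(x)^{-1}$, so that $\|\Gamma\|\le1/(1-r)$. The Newton point $y$ and the result $\Phi(x)$ of one step of (4) satisfy
$$y=\Gamma\big(N(x)-N'(x)x\big),\qquad\Phi(x)=\Gamma\big(N(y)-N'(x)y\big).$$
Therefore
$$\|y\|\le s:=\frac{r^2}{2(1-r)},\qquad\|\Phi(x)\|\le\phi_0(r):=\frac{rs+s^2/2}{1-r}. \tag{16}$$
For the *scalar model* $N(x)=x^2/2$ at $x=r$, we have $y=-s$ and $\Phi(r)=\phi_0(r)$.

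**Theorem 4.** *Under these Lipschitz conditions, there is a third order rational scheme $S_*$ with $R(S_*)=1/10$ and the following property. No algorithm decides, for a given third order rational scheme $S$, whether $R(S)=R(S_*)$. This remains true if $S$ inverts only two values of $G'$ per step and is known to satisfy $R(S)\le R(S_*)$.*

**Proof.** *Construction.* Put $T(h)=I-\Gamma G'(x+h)$ and
$$u=\Gamma G(x),\qquad v=T(u)u,\qquad w=T(v)v,\qquad A=T(u),\qquad C=T(w).$$
Let $H=G'(x+u)^{-1}G'(x)=(I-A)^{-1}$ and $\mathbb N=\{0,1,\dots\}$. An integer polynomial $P$ in $k\ge1$ variables has a finite expansion
$$P(n)=\sum_ia_i\prod_{j=1}^k\binom{n_j+i_j}{i_j}$$
with rational $a_i$. Define
$$F_P(x)=\sum_ia_i\,CAH^{i_k+1}\cdots CAH^{i_1+1}w.$$
When $\|A\|<1$, the binomial series gives the absolutely convergent expansion
$$F_P(x)=\sum_{n\in\mathbb N^k}P(n)\,CA^{n_k+1}\cdots CA^{n_1+1}w. \tag{17}$$

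For $r=\|x\|\le1/10$ we have $\|u\|\le r+s$, and $\|T(h)\|\le\|h\|/(1-r)$ for $h=u,v,w$. It follows that all nodes lie in $U(0,1)$ and that $\|A\|<1$. In the scalar model, $u=r+s$ and $T(h)=h/(1-r)$. So the norms of $u,v,w,A,C$ are bounded by their values in that model, which are positive.

Let $f_P(r)$ be the value of $F_P$ in the scalar model, and suppose that the rational number $f_P(1/10)$ is positive. Since $\phi_0(1/10)<1/10$, there is a rational $\gamma>0$ for which $\phi=\phi_0+\gamma f_P$ satisfies $\phi(1/10)=1/10$. Let $S_P$ be the scheme
$$x^+=\Phi(x)+\gamma F_P(x).$$
It inverts only $G'(x)$ and $G'(x+u)$. It has order three, because $F_P(x)=O(\|x\|^9)$. We claim that
$$R(S_P)=\tfrac1{10}\ \text{ if }P\ge0\text{ on }\mathbb N^k,\qquad R(S_P)<\tfrac1{10}\ \text{ otherwise}. \tag{18}$$

*Nonnegative $P$.* By (16) and (17), $\|x^+\|\le\phi(\|x\|)$. The function $\phi(r)/r$ is strictly increasing and equals $1$ at $r=1/10$. Hence the scheme converges for $\|x_0\|<1/10$. In the scalar model, $1/10$ is a fixed point. So $R(S_P)=1/10$.

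*A negative value.* Suppose that $P(n^*)<0$. List the factors of the corresponding word in (17), in the order in which they are applied, as $W_1,\dots,W_\ell\in\{A,C\}$. Thus $W_1=A$ and $W_\ell=C$.

Let $X$ be the $\ell_1$ space with basis $b_0,b_1,b_2,d_0,\dots,d_\ell,t,z$. Define a commutative bilinear product on $X$ by:

* $b_0b_0=b_1$, $b_1b_1=b_2$ and $b_2b_2=d_0$;
* $b_1d_{j-1}=d_j$ if $W_j=A$, and $b_2d_{j-1}=d_j$ if $W_j=C$;
* $b_0d_\ell=t$;
* $te=-z$ for every basis vector $e\notin\{b_0,t\}$;
* all remaining products of basis vectors equal $z$.

Then $\|hq\|\le\|h\|\|q\|$, so $N(x)=\frac12xx$ is admissible. Also $T(h)q=\Gamma(hq)$.

Start at $x_0=rb_0$ with $0<r\le1/10$, and write $\equiv$ for equality modulo the ideal $\mathbb Rz$. The Neumann series gives $\Gamma b_0\equiv b_0+rb_1$ and $\Gamma d_\ell\equiv d_\ell+rt$. For all other basis vectors, $\Gamma e\equiv e$. Hence
$$y\equiv-\tfrac{r^2}2b_1,\qquad\Phi(x_0)\equiv\tfrac{r^4}8b_2,$$
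$$u\equiv rb_0+\tfrac{r^2}2b_1,\qquad v\equiv r^2b_1+\tfrac{r^4}4b_2,\qquad w\equiv r^4b_2+\tfrac{r^8}{16}d_0.$$

It follows that $Aw\equiv\frac{r^{10}}{32}d_1$. For $1\le j<\ell$, the operator $W_{j+1}$ sends $d_j$ to a positive multiple of $\Gamma d_{j+1}$ modulo $z$. The other one of $A,C$ sends $d_j$ to $0$ modulo $z$.

Every word in (17) begins with $A$ and ends with its $k$-th letter $C$, so none is a proper initial part of another. Consequently $d_\ell$ and $t$ appear only in the final result of the word belonging to $n^*$. The $t$-coordinate of $x_1$ is therefore $-\tau(r)$, where $\tau$ is a positive multiple of a positive power of $r$.

Let $\sigma(h)$ be the sum of the coordinates of $h$. Since $\sigma(b_0h)=\sigma(h)$, we have $\sigma\circ\Gamma=\sigma/(1-r)$. Moreover, $\sigma(hq)=\sigma(h)\sigma(q)$ if neither factor has a $t$-component. Thus $\sigma$ takes $\Phi(x_0)$ and each term of (17) to its value in the scalar model. So $\sigma(x_1)=\phi(r)$.

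Let $\psi$ be the functional equal to $-1$ on $t$ and to $1$ on all other basis vectors. Then
$$\psi(x_1)=\phi(r)+2\tau(r).$$
This is continuous in $r$, tends to $0$ with $r$, and exceeds $1/10$ at $r=1/10$. Choose $r<1/10$ with $\psi(x_1)=1/10$.

The span $Y$ of the basis vectors other than $b_0$ contains $x_1$ and all products. Hence the remaining run stays in $Y$ as long as it is well defined. The multiplication rules show that $\psi(hq)=\psi(h)\psi(q)$ on $Y$. So $\psi$ intertwines $N|_Y$ with the scalar model. Either the run breaks down, or $\psi(x_n)=1/10$ for all $n\ge1$. In both cases $R(S_P)\le r<1/10$. This proves (18).

*Reduction.* Let $S_*=S_P$ for $k=1$ and $P=1$. Given an integer polynomial $Q$, put $P=2Q^2-1$. If $f_P(1/10)\le0$, then (17) shows that $Q$ has a zero in $\mathbb N^k$. Otherwise, by (18), $Q$ has no such zero exactly when $R(S_P)=R(S_*)$. By Matiyasevich's theorem [18], no algorithm decides whether an integer polynomial has a zero in nonnegative integers. $\square$

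## 3. Numerical Examples

We keep $\omega_0(t)=\omega(t)=t$ and $\kappa\ge1$. The following values are obtained by hand, without running the algorithm of Theorem 3. They confirm, for the true radii, the ranking of (3) and (4) proposed in [1].

**Example 1.** Consider scheme (4). With $\theta=r/(2(1-r))$, formula (16) gives $\phi_0(r)/r=2\theta^2+\theta^3$. This is increasing and equals $1$ at $\theta=(\sqrt5-1)/2$, that is, at $r_*=1-1/\sqrt5$. The scheme converges for $\|x_0\|<r_*$, while $r_*$ is a fixed point in the scalar model. Hence its true radius is $r_*=0.5527\ldots$

**Example 2.** Scheme (3) coincides with (4) on quadratic equations, so these cannot separate the two. In general it satisfies
$$G'(x)x^+=N(x)-\tfrac12N'(x)x-\tfrac12N'(x)y-\tfrac12N'(y)(x-y). \tag{19}$$
The trapezoidal rule gives $\|N(x)-\frac12N'(x)x\|\le r^2/4$. Therefore $\|x^+\|/r\le\theta/2+2\theta^2+\theta^3$, which is less than $1$ for $r\le0.517$.

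For an upper bound, let $h_r(0)=0$ and $h_r'(a)=r/2-|a-r/2|$. Then $h_r'(0)=h_r'(r)=0$ and $h_r(r)=r^2/4$. On $\mathbb R^3$ with the norm $|a|+\max\{|b|,|c|\}$, the map
$$N(a,b,c)=\big(0,\ \tfrac12(a+b)^2,\ h_r(a)+ab+\tfrac12c^2\big)$$
is admissible. From $x_0=(r,0,0)$ we get $y_0=(0,-s,\zeta)$, where $\zeta=r^2/4-rs$. By (19),
$$x_1=\big(0,\ \phi_0(r),\ r\phi_0(r)+\tfrac14r^2+rs+\tfrac12\zeta^2\big).$$
At $r=0.55$ the last coordinate is $0.5614\ldots>r_*$. So it equals $r_*$ for some $r<0.55$. On the invariant plane $a=0$, that coordinate follows the scalar model and stays at $r_*$. Hence the true radius of (3) lies in $[0.517,\,0.55)$.

**Example 3.** Let $0<r<0.517$, $r_0=r$ and $r_{j+1}=r_j^2/4$. On $\mathbb R^{n+1}$ with the maximum norm, take the admissible map
$$N(\xi)=\big(0,h_{r_0}(\xi^0),\dots,h_{r_{n-1}}(\xi^{n-1})\big).$$
Start (3) at $(r,0,\dots,0)$. By (19) and induction, $x_j^i=0$ for $i<j$, and $x_j^j=r_j$. Thus $e_n(r)\ge4(r/4)^{2^n}$. So the exponent $2^n$ in (9) has the correct growth even for this classically third order scheme.

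**Table 1.** Comparison of schemes (3) and (4) for $\omega_0(t)=\omega(t)=t$ and $\kappa\ge1$.

| | Scheme (3) | Scheme (4) |
|---|---|---|
| True radius | $0.517\le R<0.55$ | $R=1-1/\sqrt5=0.5527\ldots$ |
| $e_1(r)$ as $r\to0$ | $\sim r^2/4$ | $\sim r^3/2$ |

## 4. Conclusions

For rational schemes of the class considered, and effective conditions (A), the true radius and error bounds can be computed in advance. One family of test systems serves for all schemes. Every strict ranking can therefore be certified, whereas no general procedure recognizes equal radii.

The algorithm is not practical, because the dimensions of the test systems grow very quickly. The results concern the worst case over all real Banach spaces. They do not address a fixed space or Hilbert spaces alone, nor schemes that use memory, norms or higher derivatives.
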